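# Finding a Stiff Steady State under an Unknown Polynomial Lyapunov Function: Θ(nᵈ log κ) Evaluations for Every Fixed Degree d ≥ 4

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter determines how many evaluations of a black-box vector field are needed to locate its steady state, when convergence is certified by a polynomial Lyapunov function that the solver does not know. We consider Lipschitz fields on an invariant box in $\mathbb R^n$, with a Lyapunov function of degree at most $d$ and a normalized decrease rate $1/\kappa$. For every fixed $d\ge4$, all large $n$, $\kappa\ge n^{C(d)}$, and accuracies between $\kappa^{-n}$ and $1/100$, the optimal number of evaluations is of order $n^d\log\kappa$. The lower bound holds for randomized solvers with access to all derivatives, even if the Lyapunov function is strongly convex on the box. For all $2\le d\le n$, we also obtain the order $\binom{n+d}{d}\log\kappa$ with absolute constants, at any sufficiently fine fixed accuracy and for sufficiently large $\kappa$. In these regimes, the cost is set by the number of coefficients of the stability certificate, although only $n$ coordinates are sought.**

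***Index Terms*—Pseudo-transient continuation, polynomial Lyapunov functions, oracle complexity**

## I. Introduction

PSEUDO-TRANSIENT continuation (PTC) solves an equation by driving an associated dynamical system to its steady state [1], [2]. Calogero, Pagone, and Rizzo [1] prove global convergence whenever a quadratic Lyapunov function exists, and exhibit such a function for quadratic programs. They leave computational complexity and nonlinear problems to future work. Their solver never uses the Lyapunov function, whose existence is all that matters. For nonlinear dynamics, polynomial Lyapunov functions are the customary replacement for quadratic ones [3]. We therefore ask what the existence of such a certificate is worth to the best possible solver.

Time stepping has a cost bound that is polynomial in the stiffness $\kappa$, while cutting planes can make this dependence logarithmic. Polynomial-time methods are available under the Minty condition [4], which corresponds to a known quadratic metric. The technique of [5] also allows one to search over unknown linear maps [6]. Closest to our setting, Daskalakis, Farina, and Zhang [7] compute fixed points of $\ell_p$ contractions for even $p$, and also treat unknown norms and contraction with respect to convex polynomials.

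A search over all polynomials of degree $d$ takes place in dimension of order $n^d$, and it is not evident that this cost is needed. For instance, $\ell_p$ contractions require only $O(n^2)$ evaluations up to logarithmic factors, whatever the value of $p$ [8]. The classical first-order lower bounds for convex minimization are linear in $n$ [9]. The exponential bounds of [10] concern general maps, with no promise of a low-degree certificate.

In this letter, we prove that the exponent $d$ is exact for every fixed $d\ge4$, already at polynomial stiffness and constant accuracy. For the stiff limit at fine accuracy, we obtain the sharp order simultaneously for all $2\le d\le n$. The upper bound is a short argument in the spirit of [5]–[7]. Our contribution is the matching lower bound.

The hard systems have several time scales. Their slow dynamics are visible only near a hidden manifold, and elsewhere an evaluation reveals a few bits on average. The main difficulty is to force the solver to find this manifold again in $\Omega(n^{d-1})$ independent places, without raising the degree. The use of a barrier that must be passed along many independent directions is inspired by [11]. We also borrow random ball partitions [12], [13], random Fourier features [14], and the trace bound on the rank of a Gram matrix [15].

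*Outline:* Section II states the results and proves the upper bounds. Section III reduces the lower bounds to a search game. Section IV develops operations that make a game harder, and Section V applies them to prove the theorems. Section VI concludes.

## II. Steady States with an Unknown Polynomial Lyapunov Function

Let $X_p=[-1,1]^p$. Unless marked otherwise, norms are Euclidean or the induced operator norms. Consider the equation $F(x)=0$ and its PTC system

$$\dot x=-F(x),\qquad F:X_n\to\mathbb R^n. \tag{1}$$

*Assumption 1:* $F$ is 1-Lipschitz, has a zero $x^*\in X_n$, and satisfies $x_iF_i(x)\ge0$ whenever $|x_i|=1$.

*Assumption 2:* There is a polynomial $V$ of degree at most $d$ such that $\nabla V(x^*)=0$ and, on $X_n$,

$$\|\nabla^2V(x)\|\le1,\qquad \nabla V(x)^\top F(x)\ge\kappa^{-1}\|x-x^*\|^2. \tag{2}$$

Thus, the box is invariant and all trajectories in it converge to $x^*$. We call $\kappa\ge1$ the stiffness. For $V=\frac12(x-x^*)^\top M(x-x^*)$, (2) is a quantitative form of [1, Assumption 2].

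A solver knows $n,d,\kappa$, and $\varepsilon\in(0,1]$, and must return a point within $\varepsilon$ of $x^*$. Only accesses to $F$ are counted. We use two worst-case budgets:

1) $Q^+$ is the least number of evaluations with which a deterministic solver succeeds for every $F$ satisfying Assumptions 1-2;
2) $Q^-$ is the least number of *local queries* with which a randomized solver succeeds with probability at least $1/2$ for every such $F$ that is $C^\infty$ and admits a $V$ strongly convex on $X_n$.

A local query at $x$ returns $F$ at all points of $X_n$ within $1/\kappa$ of $x$, and hence all its derivatives at $x$. Clearly, $Q^-\le Q^+$.

**Theorem 1:** For every $d\ge4$, there are $c,C,n_0>0$, depending only on $d$, such that

$$c\,n^d\ln\kappa\le Q^-\le Q^+\le C\,n^d\ln\kappa$$

whenever $n\ge n_0$, $\kappa\ge n^C$, and $\kappa^{-n}\le\varepsilon\le1/100$.

**Theorem 2:** There are absolute constants $c,C>0$ with the following property. For all $2\le d\le n$, there are $\varepsilon_0,\kappa_0>0$, depending on $n$ and $d$, such that

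$$c\binom{n+d}{d}\ln\kappa\le Q^-\le Q^+\le C\binom{n+d}{d}\ln\kappa$$

whenever $\kappa\ge\kappa_0$ and $\kappa^{-n}\le\varepsilon\le\varepsilon_0$.

### A. Cost of Time Stepping

Let $f(x)=x-F(x)/\kappa$ be the explicit Euler step for (1). Assumption 1 gives $-(1-x_i)\le F_i(x)\le1+x_i$, so $f$ maps $X_n$ into itself. By (2) and $\|F(x)\|\le\|x-x^*\|$,

$$V(f(x))\le V(x)-\|x-x^*\|^2/(2\kappa^2).$$

Hence, $x^*$ minimizes $V$. Normalizing $V(x^*)=0$, we get $\|x-x^*\|^2/(2\kappa^2)\le V(x)\le\|x-x^*\|^2/2$ and

$$V(f(x))\le(1-\kappa^{-2})V(x). \tag{3}$$

Time stepping thus succeeds in $O(\kappa^2\ln(2n\kappa/\varepsilon))$ evaluations. In particular, a threshold on $\kappa$ whose exponent grows with $d$ is unavoidable in Theorem 1. By (3), our lower bounds also apply to fixed points of maps that contract an unknown convex polynomial.

### B. Cutting Planes in the Space of Certificates

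The next result gives the upper bounds in both Theorems.

**Proposition 1:** With $N=\binom{n+d}{d}$,

$$Q^+\le1+2.2\left[N\ln(4\kappa)+n\ln(6\sqrt n\,\kappa^2/\varepsilon)\right].$$

*Proof:* Ignoring constants, write polynomials of degree at most $d$ as $U=W+\ell^\top x$, where $W$ has no terms of degree below two. Set $|W|=\max_{X_n}\|\nabla^2W\|$, and start from the convex body $\{|W|\le2,\ \|\ell\|\le3\sqrt n\}$.

At each step, let $\hat U$ be the centroid of the body, and evaluate $F$ at a minimizer $x$ of $\hat U$ on $X_n$. If $\|F(x)\|\le\varepsilon/\kappa$, return $x$, which is accurate enough by (2). Otherwise, keep only the polynomials with $\nabla U(x)^\top F(x)\ge0$.

Optimality of $x$ and Assumption 1 give $\nabla\hat U(x)^\top F(x)\le0$. A closed half-space containing the centroid contains at least a fraction $1/e$ of the volume [16]. Each cut therefore multiplies the volume by at most $1-1/e$.

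Now consider the polynomials

$$U=V+W+(\ell-\nabla W(x^*))^\top x,\qquad |W|\le\frac1{2\kappa},\quad\|\ell\|\le\frac{\varepsilon}{2\kappa^2}.$$

They fill at least a fraction $(4\kappa)^{-N}(\varepsilon/(6\sqrt n\kappa^2))^n$ of the initial body. At any cut, $\|x-x^*\|\ge\|F(x)\|>\varepsilon/\kappa$, so $\|\nabla(U-V)(x)\|\le\|x-x^*\|/\kappa$. By (2), none of these polynomials is ever removed. Comparing volumes proves the claim. ■

## III. Conversion of Search Games into Vector Fields

It is convenient to work first with descent directions that need not depend continuously on the point.

### A. Search Games

Split $x\in X_p$ as $x=(y,a)$, with *primary* coordinates $y\in X_k$ and possibly some *auxiliary* coordinates $a$. A *game* of accuracy $\varepsilon$ and margin $\gamma\in(0,1/4]$ consists of:

- a deterministic set $G\subseteq(-3/4,3/4)^p$, and a deterministic unit vector $\nu(x)$ for each $x\in X_p\setminus G$;
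- hidden random data, including a number $z$ and a polynomial $V$ of degree at most $d$;
- an oracle on $X_k$, which may use the hidden data and fresh independent randomness at each call.

The following must hold for every outcome:

**(G1)** $\gamma I\preceq\nabla^2V\preceq(2-\gamma)I$ on $X_p$.

**(G2)** For $x\notin G$, we have $\nu(x)^\top\nabla V(x)\ge\gamma$, and $\nu_i(x)x_i\ge0$ whenever $|x_i|\ge3/4$.

**(G3)** A call at $\bar y$ returns either STOP or a unit vector $o\in\mathbb R^k$. In the first case, $|\bar y_1-z|\le\varepsilon-\gamma$. In the second, $o^\top\nabla_yV(y,a)\ge\gamma$ for all $(y,a)\in G$ with $\|y-\bar y\|\le\gamma$.

A randomized *player* makes finitely many calls, and *wins* if it outputs a number within $2\varepsilon$ of $z$. The game is *$(T,q)$-hard* if every player making at most $T$ calls wins with probability at most $q$.

### B. Smoothing of the Oracle

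Interpolation on a fixed grid could reveal many oracle answers in one query, so we use random cells. We need the Chernoff bound [17]: a sum of independent indicators with mean at most $\mu$ reaches $6\mu$ with probability at most $2^{-6\mu}$.

Given $0<\rho\le1/8$ and $0<\theta\le1/100$, set

$$\Lambda=2p\ln(3p^2/\rho)+2\ln(2/\theta),\qquad\sigma=\frac{\theta\rho}{12\Lambda p}. \tag{4}$$

Let $v(s)$ be the volume of a ball of radius $s$ in $\mathbb R^p$, divided by $4^p$. Draw $J=\lceil\Lambda/v(\rho)\rceil$ independent uniform *centers* $c_1,\dots,c_J$ from $[-2,2]^p$. A point $x\in X_p$ *touches* $c_j$ if

$$\|x-c_j\|\le\rho+2\sigma\quad\text{and}\quad\|x-c_l\|>\rho-\sigma\ \ \forall l<j.$$

**Lemma 1:** Each of the following has probability at least $1-\theta$.

1) Every $x\in X_p$ has a center within $\rho$, and at most $36\Lambda$ centers within $\rho+2\sigma$.
2) A given procedure that adaptively selects at most $t$ points of $X_p$ touches at most $2t$ centers. Here, the procedure may depend on the centers only through the indices and positions of those already touched.

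*Proof:* Take a $\rho/(2p)$-net of $X_p$ with at most $(3p^2/\rho)^p$ points. A net point has no center within $(1-\frac1{2p})\rho$ with probability at most $e^{-\Lambda/2}$. The number of centers within $(1+\frac1p)\rho$ has mean at most $6\Lambda$, so it exceeds $36\Lambda$ with probability at most $2^{-36\Lambda}$. Since $2\sigma\le\rho/(2p)$, a union bound proves 1).

For 2), fix all randomness except $c_j$, and run the procedure with $c_j$ removed. Removing a center that a point does not touch leaves the centers it does touch unchanged. Thus, the two runs select the same points, up to and including the first one that touches $c_j$.

If that first touch occurs at a distance above $\rho-\sigma$, then $c_j$ lies in one of at most $t$ spherical shells that are independent of $c_j$. The expected number of such centers is at most

$$Jt\,[v(\rho+2\sigma)-v(\rho-\sigma)]\le12\Lambda pt\sigma/\rho=\theta t.$$

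Each point touches at most one center at distance at most $\rho-\sigma$. Markov's inequality completes the proof. ■

**Proposition 2:** There is an absolute constant $C_0$ with the following property. If a game on $X_n$ of accuracy $\varepsilon$ and margin $\gamma$ is $(T,1/3)$-hard, then $Q^->T/2$ for all $\kappa\ge(n/\gamma)^{C_0}$.

*Proof:* Let $x^*$ minimize $V$ on $X_n$. Outside $G$, $-\nu$ is a feasible descent direction. Hence, $x^*\in G$ and $\nabla V(x^*)=0$. By (G3), the oracle must answer STOP at the primary part of $x^*$, so $|x_1^*-z|\le\varepsilon$.

Draw centers with $p=n$, $\rho=\gamma/8$, and $\theta=1/100$. Let $\bar c_j$ be the projection of $c_j$ onto $X_n$. If $\bar c_j\notin G$, set $f_j\equiv\nu(\bar c_j)$. Otherwise, call the oracle at the primary part of $\bar c_j$. Set $f_j\equiv(o,0)$ if it returns $o$, and $f_j(x)=x-x^*$ if it returns STOP.

Take $C^\infty$ cutoffs $h_j$ with values in $[0,1]$, equal to one within $\rho$ of $c_j$, zero beyond $\rho+\sigma$, and with $\|\nabla h_j\|\le2/\sigma$. Define

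$$\Phi=\sum_jh_j\prod_{l<j}(1-h_l)\,f_j. \tag{5}$$

Suppose that conclusion 1) of Lemma 1 holds. Then (5) is a convex combination of terms with $\|x-\bar c_j\|\le2\rho$. Each constant term satisfies

$$f_j^\top\nabla V(x)\ge\gamma-4\rho=\frac\gamma2\ge\frac{\gamma}{8n}\|x-x^*\|^2.$$

The other terms satisfy $f_j^\top\nabla V(x)\ge\gamma\|x-x^*\|^2$ by (G1). No constant term can contribute at $x^*$, so $\Phi(x^*)=0$. If $|x_i|=1$, all contributing $\bar c_j$ lie outside $G$, and (G2) gives $x_i\Phi_i(x)\ge0$.

Since $\|f_j\|\le2\sqrt n$, the derivative of (5) with respect to any $h_j$ has norm at most $4\sqrt n$. Thus, $\Phi$ is Lipschitz with constant $K=1+288\sqrt n\Lambda/\sigma$. The pair $F=\Phi/K$, $V/2$ satisfies Assumptions 1-2 for $\kappa\ge16nK/\gamma$. By (4), this threshold is at most $(n/\gamma)^{C_0}$, and it ensures $1/\kappa\le\sigma$.

Finally, suppose that a solver succeeds with at most $T/2$ local queries. Within $\sigma$ of a query point, (5) depends only on the centers touched by that point. A player can therefore draw the centers and simulate the solver, calling the oracle only for touched centers. If it receives STOP, it outputs the first coordinate of that call and wins. Otherwise, it outputs the first coordinate returned by the solver. By Lemma 1, it wins within $T$ calls with probability at least $(1-\theta)/2-\theta>1/3$, a contradiction. ■

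## IV. Amplification of Search Games

We make a game harder in three steps:

1) turn a need for many calls into a need for many separated calls;
2) compute, in auxiliary coordinates, features that have large rank on every separated set;
3) hide the oracle behind a random linear function of these features.

Section IV-A handles the first step. Sections IV-B and IV-C show how to add coordinates, and Section IV-D constructs the features. A set is *$\sigma$-separated* if its pairwise distances are at least $\sigma$.

### A. Forcing Separated Calls

**Lemma 2:** Consider a $(T,q)$-hard game of margin $\gamma$. Define $\sigma$ by (4) with $p=k$ and $\rho=\gamma/2$. By changing only the oracle, one obtains a game of margin $\gamma/2$ with the following property. For every player, the probability of winning without calling a $\sigma$-separated set of more than $T/2$ points is at most $q+2\theta$.

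*Proof:* Add to the hidden data the random centers, and one independent answer of the old oracle at the projection of each center onto $X_k$. At $\bar y$, return the stored answer of the first center within $\rho$. If there is none, call the old oracle at $\bar y$. Then (G3) holds with margin $\gamma/2$.

Mark a call if it is farther than $\sigma$ from all previously marked calls. Every call $\bar y$ is within $\sigma$ of a marked call made no later, and that marked call touches the first center within $\rho$ of $\bar y$, if there is one.

A player of the old game can thus simulate the new oracle by fetching answers only for the centers touched by marked calls. It gives up at an uncovered point, or before exceeding $T/2$ marked calls or $T$ fetches. By Lemma 1, outside an event of probability $2\theta$, it reproduces every run with at most $T/2$ marked calls. Since it wins with probability at most $q$, the claim follows. ■

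### B. Adding Auxiliary Coordinates

Let $b$ be a new block of coordinates. Suppose that a polynomial $E(x,b)$ and a number $P\ge4$ satisfy, on the enlarged box,

$$\nabla^2_{bb}E\succeq I/P,\qquad\|\nabla_xE\|\le P,\qquad\|\nabla^2E\|\le P. \tag{6}$$

Define

$$V'=V+\eta E,\qquad\eta=\gamma/(8P^3). \tag{7}$$

By Young's inequality, the Hessian form of $V'$ at $(\xi_x,\xi_b)$ is at least

$$(\gamma-\eta P-2\eta P^3)\|\xi_x\|^2+\frac{\eta}{2P}\|\xi_b\|^2.$$

Its norm is at most $2-\gamma+\eta P$. Hence, $V'$ satisfies (G1) with any margin up to $\eta/(2P)$. Also, $\|\nabla_xV'-\nabla V\|\le\gamma/8$, so the old directions in (G2) and (G3), padded with zeros, remain valid.

A *gate with bound $P$* is a deterministic polynomial $E$ of degree at most four that satisfies (6), together with a $P$-Lipschitz *output map* $b^*$ such that

$$\nabla_bE(x,b^*(x))=0,\qquad\|b^*(x)\|_\infty\le1/2,\qquad\forall x\in X_p.$$

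**Lemma 3:** Let $d\ge4$ and $0<\tau\le1/8$. Appending a gate through (7), with $b$ auxiliary and the oracle unchanged, gives a game of margin $\gamma\tau/(8P^4)$ with

$$G'=\{(x,b):x\in G,\ \|b-b^*(x)\|\le\tau\}.$$

*Proof:* For $x\notin G$, use the direction $(\nu(x),0)$. At the remaining points outside $G'$, use the unit vector along $(0,b-b^*(x))$. Its inner product with $\nabla V'$ is at least $\eta\tau/P$. It has the signs required by (G2) because $\|b^*\|_\infty\le1/2$. ■

### C. Hiding the Oracle

Consider a game of margin $\gamma$, a map $\phi:X_k\to\mathbb R^D$, and a polynomial map $\hat\phi:X_p\to\mathbb R^D$ of degree at most $d-1$. Both maps are deterministic. Fix positive integers $m,R,r$ and $0<\theta\le1/100$.

Let $P\ge4$ bound $m,D,R,1/\theta$, the Lipschitz constant of $\phi$, and the norms of $\hat\phi$ and its first two derivatives. A set of calls is *rich* if it contains $R$ points whose features $\phi(\bar y)$ form a matrix with at least $r$ singular values not below $1/P$.

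**Lemma 4:** Let $H\ge\theta^{-2}$, and suppose that

$$\|\hat\phi(y,a)-\phi(y)\|\le1/(P^7H)\quad\text{on }G. \tag{8}$$

Suppose also that every player has probability at most $q$ of winning without a rich set of calls. Then, adding $m$ primary coordinates yields a game of margin $\gamma'=\gamma/(8P^{10}H)$ that is $(\frac16rm\ln H,\ q+3\theta)$-hard.

*Proof:* Draw $A\in\mathbb R^{m\times D}$ independently of the old game, with independent rows uniform in the ball of radius $\alpha=1/(2P\sqrt m)$. Then $\|A\|\le1/(2P)$, and

$$E(x,u)=\tfrac12\|u\|^2-u^\top A\hat\phi(x)$$

has degree at most $d$ and satisfies (6). Define $V'$ by (7), and let $G'=G\times(-3/4,3/4)^m$. For (G2), keep $\nu$ when $x\notin G$. Otherwise, use the coordinate direction $\operatorname{sign}(u_i)e_i$ for some $|u_i|\ge3/4$, whose inner product with $\nabla V'$ is at least $\eta/4$.

Set $\delta=1/(P^5H)$ and $\delta'=\delta/P^2$, so that $\gamma'=\eta\delta'$. At $(\bar y,\bar u)$, the new oracle computes $g=\bar u-A\phi(\bar y)$ and acts as follows.

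1) If $\|g\|\le\delta$, the call *passes* and receives the old oracle's answer at $\bar y$.
2) Otherwise, the oracle draws uniform unit vectors $\xi\in\mathbb R^m$ until $|\xi^\top g|\ge\theta\|g\|/\sqrt m$. It returns $(0,\pm\xi)$, with the sign of $\xi^\top g$.

In the second case, $|\xi^\top g|\ge2\delta'$. At any point of $G'$ whose primary part is within $\gamma'$ of the call, (8) gives

$$\|u-A\hat\phi(x)-g\|\le\tfrac32\gamma'+\tfrac18\delta'\le\delta'.$$

Since $\nabla_uV'=\eta(u-A\hat\phi(x))$, (G3) follows.

Now take a player making at most $T=\frac16rm\ln H$ calls. By treating $A$ and the vectors $\xi$ as private randomness, we obtain a player of the old game, whose calls are the $\bar y$-parts of the passing calls. It suffices to show that these are rich with probability at most $3\theta$.

First, fix $R$ calls whose $\bar y$-parts are rich. If they all pass, each row of $A$ has its coordinates along $r$ fixed orthonormal singular vectors in fixed intervals of length $2\sqrt R\,\delta P$. The volumes of the unit balls in dimensions $l-1$ and $l$ have ratio at most $\sqrt l$. Hence, these $r$ coordinates have joint density at most $(\sqrt D/\alpha)^r$, and

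$$\Pr(\text{all }R\text{ calls pass})\le(4P^{7/2}\delta)^{rm}\le H^{-rm}. \tag{9}$$

Next, each draw of $\xi$ is rejected with probability at most $\theta$. By Markov's inequality, there are at most $T$ rejections in total, except with probability $2\theta$.

Fix all randomness other than $A$, including the sequence of vectors $\xi$. A run is then determined by a word in the four symbols *pass*, *reject*, $+$, and $-$. Words of complete runs are prefix-free, so at most $16^T$ of them have length at most $2T$. Each word determines the passing calls. By (9), these are rich with probability at most

$$2\theta+16^TH^{-rm}\le2\theta+H^{-rm/2}\le3\theta.\qquad■$$

### D. Features of Large Rank on Every Separated Set

Separation alone gives little polynomial rank: on a line, polynomials of degree at most $d-1$ span only $d$ dimensions. The next lemma removes this obstacle. It applies to all separated sets at once, as it must, since the player knows the gates.

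**Lemma 5:** Fix $d\ge4$, $c_1\in(0,1)$, and $C_1>0$, and let $\beta=1/(100d)$. Let $n$ be large, $k\le n^\beta$, and $\sigma\ge n^{-C_1}$. There is a sequence of $O(1)$ gates, with bounds $n^{O(1)}$ and $c_1n+o(n)$ new coordinates in total, with the following property.

Composing their output maps from $y\in X_k$ gives $\lambda w(y)$ in the last block, for a scalar $\lambda\in[n^{-O(1)},1]$. For every $\sigma$-separated set of $R\le n^{d-1}$ points, the matrix with rows $w(y)^{\otimes(d-1)}$ has at least $c_2R$ singular values not below $2^{-d}$.

The constant $c_2>0$ depends only on $d$ and $c_1$. The implicit constants may also depend on $C_1$.

*Proof:* Let $L$ be a power of two in $[n^{2/5}/2,n^{2/5}]$.

*Step 1: an oscillating gate.* Let $\xi$ be a linear function of existing coordinates, with $|\xi|\le1$ on their box. Introduce $b_1,\dots,b_L\in\mathbb C\cong\mathbb R^2$, set $b_0=1/2$, and let

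$$E=\sum_{t=1}^L\left|(1-\mathrm i\xi)b_t-(1+\mathrm i\xi)b_{t-1}\right|^2. \tag{10}$$

This real quartic is minimized at $b_t^*=\frac12e^{\mathrm it\varphi}$, where $\varphi=2\arctan\xi$. Its Hessian form in $b$, at a direction $h$ with $h_0=0$, is

$$2(1+\xi^2)\sum_t|h_t-e^{\mathrm i\varphi}h_{t-1}|^2\ge2\|h\|^2/L^2.$$

Thus, any sum of at most $n$ copies of (10), on disjoint new blocks, is a gate with bound $n^{O(1)}$.

*Step 2: amplifying distances.* Two inputs $\xi,\xi'$ give a phase difference $\Delta\in[|\xi-\xi'|,\pi]$. Let $t\le L$ be the largest power of two with $t\Delta\le\pi$. The two values of $b_t^*$ differ by $\sin(t\Delta/2)\ge\min\{L\Delta,1\}/\pi$. Their real or imaginary parts therefore differ by at least

$$\tfrac15\min\{L|\xi-\xi'|,1\}.$$

Apply (10) to each coordinate of $y$. Use the real and imaginary parts of $b_1,b_2,b_4,\dots,b_L$ as inputs to the next layer, and repeat. After $O(1)$ layers, these selected outputs form a vector $\Psi(y)\in[-\frac12,\frac12]^{k'}$, where $k'\le k(\ln n)^{O(1)}$, and

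$$\|y-y'\|\ge\sigma/2\ \Rightarrow\ \|\Psi(y)-\Psi(y')\|_\infty\ge1/5.$$

*Step 3: nearly orthogonal vectors.* Draw $\omega_1,\dots,\omega_L$ independently and uniformly from $[-1/k',1/k']^{k'}$. For fixed $v$ with $1/5\le\|v\|_\infty\le1$,

$$\Pr(|\omega_l^\top v|\le2n^{-1/5})\le10k'n^{-1/5}.$$

These $v$ have an $n^{-1/5}$-net, in the maximum norm, of size at most $n^{k'}$. The Chernoff bound fails with probability at most $2^{-30k'n^{1/5}}$ at each net point. We can therefore fix the $\omega_l$ so that, for every such $v$, at most a fraction $60k'n^{-1/5}$ of them satisfy $|\omega_l^\top v|\le n^{-1/5}$.

Apply (10) to the $L$ inputs $\omega_l^\top\Psi(y)$. All the outputs, multiplied by $2/L$, form a real unit vector $\psi(y)$. Since $|\sum_{t=1}^Le^{\mathrm it\Delta}|\le\pi/\Delta$ for $0<\Delta\le\pi$, points at distance at least $\sigma/2$ satisfy

$$|\psi(y)^\top\psi(y')|\le(60k'+2\pi)n^{-1/5}\le n^{2\beta-1/5}.$$

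Set $\chi=\psi^{\otimes3}$ and $s=\lceil n^{4d\beta}\rceil=\lceil n^{1/25}\rceil$. For such pairs and large $n$,

$$|\chi(y)^\top\chi(y')|\le n^{-1/2}/s. \tag{11}$$

So far, $O(n^{4/5})$ coordinates have been added.

*Step 4: optimal average correlation.* Put $j=d-1$ and $m_0=\lfloor c_1n\rfloor$. Let $w=\Gamma\chi$, where $\Gamma$ has $m_0$ rows and independent $\mathcal N(0,1/m_0)$ entries.

We use two standard facts [18]. A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$. A standard Gaussian $m_0\times s$ matrix has expected norm at most $\sqrt{m_0}+\sqrt s$.

With probability $1-o(1)$, $\|\Gamma\|\le n^2$. Fix a net of $X_k$ of size $n^{O(k)}$ and mesh at most $\sigma/4$, so fine that, on this event, rounding to the net moves $w$ by at most $1/n$. By concentration, $0.9\le\|w\|\le1.1$ on the whole net with probability $1-o(1)$.

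Take disjoint subsets $S_1,S_2$ of the net, each of size at most $s$, whose union is $\sigma/2$-separated. Let $Y_i$ have columns $\chi(y)$, $y\in S_i$. By (11), $\|Y_i^\top Y_i-I\|$ and $\|Y_1^\top Y_2\|$ are at most $n^{-1/2}$. Hence,

$$Y_2=Y_1Z+Y_2',\qquad Y_1^\top Y_2'=0,\quad\|Z\|\le2n^{-1/2},\quad\|Y_2'\|\le2.$$

The matrix $W=\Gamma Y_1$ is independent of $\Gamma Y_2'$, and $\|W\|\le3$ except with probability $e^{-m_0/2}$. Condition on such a $W$. The numbers $\sqrt{m_0}\,w(y)^\top w(y')$, for $y\in S_1$ and $y'\in S_2$, are the entries of

$$B=\sqrt{m_0}\,W^\top WZ+\sqrt{m_0}\,W^\top\Gamma Y_2'.$$

Their means have magnitude at most 18. Moreover, $B$ is an affine function of a standard Gaussian vector, 6-Lipschitz in the Frobenius norm.

Apply this first to singletons. An entry exceeds $n^\beta$ in magnitude with probability $\exp(-\Omega(n^{2\beta}))$. Thus, with probability $1-o(1)$, all $\sigma/2$-separated net pairs satisfy

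$$\sqrt{m_0}\,|w(y)^\top w(y')|\le n^\beta. \tag{12}$$

Next, take $|S_1|=|S_2|=s$. The sum $\sum_{y,y'}\min\{|B_{yy'}|,n^\beta\}^{2j}$ has conditional mean at most $C_ds^2$, with $C_d$ depending only on $d$. Its Lipschitz constant is at most $12js\,n^{(2j-1)\beta}$. It therefore exceeds $(C_d+1)s^2$ with probability at most

$$\exp\left(-\Omega(s^2n^{-(4j-2)\beta})\right)\le\exp\left(-\Omega(sn^{6\beta})\right).$$

There are only $\exp(O(sk\ln n))$ choices of $S_1,S_2$, and $sk\ln n=o(m_0)$. We can thus fix $\Gamma$ for which all the preceding bounds hold simultaneously. By (12), the truncation at $n^\beta$ has no effect.

The last gate is $E=\frac12\|b\|^2-b^\top b^*(x)$. Here, $b^*$ is $\lambda\Gamma\psi^{\otimes3}$, viewed as a cubic polynomial in the preceding block. A choice $\lambda=n^{-O(1)}$ ensures $\|b^*\|_\infty\le1/2$ on the whole box.

*Step 5: rank.* Let $S$ be $\sigma$-separated, with $|S|=R\le n^j$, and round it to the net. If $R\ge2s$, average the bound of Step 4 over all disjoint $S_1,S_2$ of size $s$. If $R<2s$, use (12). Rounding changes inner products by at most $3/n$, so in both cases

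$$\sum_{y\ne y'\in S}(w(y)^\top w(y'))^{2j}=O(R),$$

with a constant depending only on $d$ and $c_1$.

Since $1/2\le\|w\|^2\le2$, the Gram matrix $M$ of the vectors $w(y)^{\otimes j}$ satisfies $\operatorname{tr}M\ge2^{-j}R$ and $\|M\|_F^2=O(R)$. If $r$ of its eigenvalues are at least $2^{-d}$, the Cauchy–Schwarz inequality gives $2^{-d}R\le\sqrt r\,\|M\|_F$. Therefore, $r\ge c_2R$. ■

## V. Application to the Lower Bounds

### A. Fixed Degree and Polynomial Stiffness

*Proof of Theorem 1:* It suffices to prove the lower bound for $\varepsilon=1/100$. Set

$$\ell=300d^2,\qquad\theta=\frac1{100(\ell+1)},\qquad c_1=\frac1{4(\ell+1)}.$$

All implicit constants below depend only on $d$, and $n$ is large.

Start in dimension one, with $z$ uniform in $[-1/2,1/2]$, $V=\frac12(y-z)^2$, $G=(-3/4,3/4)$, and $\nu(y)=\operatorname{sign}y$. The oracle returns STOP if $|\bar y-z|\le\varepsilon/2$, and $\operatorname{sign}(\bar y-z)$ otherwise. This game has margin $\varepsilon/4$ and is $(0,0.04)$-hard.

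Suppose that we have a $(T,q)$-hard game of margin at least $n^{-O(1)}$, with at most $n^\beta$ primary coordinates. Put $R=\min\{\lfloor T/2\rfloor+1,n^{d-1}\}$. Given $m\le n$ and $H\ge n$, one *round* consists of the following operations.

1) Apply Lemma 2, which gives a separation $\sigma\ge n^{-O(1)}$.
2) Append the gates of Lemma 5 through Lemma 3, with tolerance $\tau$.
3) Apply Lemma 4 with $r=\lceil c_2R\rceil$, $\phi=w^{\otimes(d-1)}$, and $\hat\phi=(b/\lambda)^{\otimes(d-1)}$, where $b$ is the last auxiliary block.

We check the hypotheses of Lemma 4. Its bound $P\ge2^d$ can be taken as $n^{O(1)}$, independently of $\tau$ and $H$. There are $O(1)$ gates, with polynomial Lipschitz constants, so $\|\hat\phi-\phi\|\le n^{O(1)}\tau$ on the enlarged set $G$. Thus, some $\tau=n^{-O(1)}/H$ ensures (8). The gates leave the oracle unchanged. By Lemmas 2 and 5, winning without rich calls has probability at most $q+2\theta$.

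The round therefore produces a game of margin at least $(nH)^{-O(1)}$ that is

$$\left(\tfrac16c_2Rm\ln H,\ q+5\theta\right)\text{-hard}. \tag{13}$$

Perform $\ell$ rounds with $m=\lceil n^{\beta/2}\rceil$ and $H=n$. The number of primary coordinates stays below $n^\beta$. Since $\ell$ is fixed, the margin stays above $n^{-O(1)}$. By (13), each round multiplies $R$ by at least $n^{\beta/3}$ until it reaches its cap. As $\ell\beta/3=d$, we end with $R=n^{d-1}$.

Perform one more round, with $H\ge n$ arbitrary. Including the gates of this round, only $n/4+o(n)$ coordinates have been used. Choose its $m\ge n/2$ so that the total dimension is exactly $n$. The final game has margin at least $(nH)^{-O(1)}$ and is

$$\left(\tfrac1{12}c_2n^d\ln H,\ 0.09\right)\text{-hard}.$$

Proposition 2 applies whenever $\kappa\ge(nH)^{C_2}$, for some $C_2=C_2(d)$. For $\kappa\ge n^{2C_2}$, take $H=\kappa^{1/(2C_2)}$. This gives $Q^-\ge c_2n^d\ln\kappa/(48C_2)$. ■

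### B. Variable Degree in the Stiff Limit

With no restriction on the size of $\kappa$, repeated magnification can replace the gates.

*Proof of Theorem 2:* Let $m=\lfloor n/d\rfloor$ and $k=n-m$. Let $\phi=\hat\phi$ list the $D=\binom{k+d-1}{d-1}$ monomials of degree at most $d-1$ on $X_k$. We have $m\ge(n+d)/(4d)$ and $D\ge(1-1/d)^{d-1}\binom{n+d-1}{d-1}$. Hence,

$$mD\ge\frac1{4e}\binom{n+d}{d}. \tag{14}$$

Let $\lambda_1=1/4$ and $0<\lambda_{s+1}\le\lambda_s/2$ be deterministic radii, chosen below. Draw $\zeta_1,\dots,\zeta_{D+1}$ independently and uniformly from the unit ball of $\mathbb R^k$, and put $z^s=\sum_{l\le s}\lambda_l\zeta_l$.

Define a game with $V=\frac12\|y-z^{D+1}\|^2$, target $z=z_1^{D+1}$, margin $\gamma=\lambda_{D+2}$, and accuracy $\varepsilon_0=5\gamma$. Let $G=(-3/4,3/4)^k$, and let $\nu(y)=\operatorname{sign}(y_i)e_i$ for some $|y_i|\ge3/4$.

The oracle tests whether $\|\bar y-z^s\|\le4\lambda_{s+1}$, for $s=1,\dots,D+1$ in this order. At the first failure, it returns the unit vector along $\bar y-z^s$. If no test fails, it returns STOP. Since $\|z^{D+1}-z^s\|\le2\lambda_{s+1}$ and $\|z^s\|\le1/2$, (G1)–(G3) hold.

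Let $y^s$ be the first call that satisfies the first $s$ tests. Its existence and value depend only on $\zeta_1,\dots,\zeta_s$ and the player's randomness. For $s\le D$, choose a unit vector $v_s$ orthogonal to $\phi(y^1),\dots,\phi(y^{s-1})$, as a function of these calls when they exist. The pair $(v_s,z^{s-1})$ is independent of $\zeta_s$.

A nonzero polynomial vanishes only on a null set. By compactness, there is thus $t_s>0$, depending only on $n,d,\lambda_s$, such that

$$\Pr\left(|v^\top\phi(y+\lambda_s\zeta_s)|\le2t_s\right)\le\frac1{10D}$$

for all unit $v$ and all $\|y\|\le1/2$. Choose $\lambda_{s+1}$ so that $\phi$ varies by at most $t_s$ over distances up to $4\lambda_{s+1}$.

Outside an event of probability $1/10$, each existing $\phi(y^s)$ is then at distance at least $t_s$ from the span of its predecessors. If $y^D$ exists, the resulting $D\times D$ matrix has determinant at least $\prod_st_s$ in magnitude. Its smallest singular value is thus bounded below in terms of $n$ and $d$.

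If $y^D$ does not exist, the run does not depend on $\zeta_{D+1}$. For small enough $\lambda_{D+2}$, winning in this way has probability at most $1/10$.

Lemma 4 now applies with $R=r=D$, $q=1/5$, $\theta=1/100$, and $P=P(n,d)$. It gives a $(\frac16mD\ln H,\ 0.23)$-hard game on $X_n$ of margin $\gamma/(8P^{10}H)$. For $\kappa\ge\kappa_0(n,d)$, Proposition 2 applies with $H=\kappa^{1/(2C_0)}$. Together with (14), this proves the lower bound. ■

## VI. Conclusions

The evaluation cost of finding a steady state under an unknown polynomial Lyapunov function has been determined, up to constants, in two regimes. For each fixed degree $d\ge4$ and large dimension, it is $n^d\log\kappa$ once the stiffness exceeds a polynomial in $n$, already at constant accuracy. At sufficiently fine accuracy and in the stiff limit, it is $\binom{n+d}{d}\log\kappa$ for all $2\le d\le n$. Randomization, derivative information, and strong convexity of the certificate do not change these orders. In particular, no solver has a cost polynomial in $n$ and $\log\kappa$ with an exponent independent of the degree.

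These bounds concern black-box fields. They do not restrict solvers that use explicit problem data, such as the quadratic programs of [1], whose Lyapunov matrix is available in closed form. The smallest stiffness exponent in Theorem 1 is not determined here. For $d=2,3$, we prove only the statement of Theorem 2, since our gates are quartic.
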